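# Near-MMSE Lipschitz Denoisers and the Gradient Step Assumption: A Sharp Dimension-Free Factor 1+√2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence analysis of DeepSPIM, a plug-and-play method for sparse-view CT, assumes a denoiser $I-\nabla g$ in which $\nabla g$ is a contraction. The network in use is only constrained to have an $L$-Lipschitz residual. Its gradient structure is inferred from its closeness to the minimum mean square error (MMSE) denoiser. In this paper, we determine when this inference is valid. We consider Gaussian noise of level $\sigma$, any prior with finite second moment, and the per-pixel root mean square distance on noisy images. Let $0<L,\varepsilon\le1$. We prove that a denoiser with an $L$-Lipschitz residual within $\varepsilon\sigma$ of the MMSE denoiser is within $10\varepsilon^{1/4}\sigma$ of some $I-\nabla g$ with $\nabla g$ being $(1+\sqrt2)L$-Lipschitz. No smaller factor works uniformly in the dimension, even as $\varepsilon\to0$. Hence the inference holds, approximately and uniformly over priors and dimensions, exactly when $L\le\sqrt2-1$.

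**AMS subject classifications:** 94A08, 49Q22, 62C10

**Key words:** Plug-and-play, gradient step denoiser, spectral normalization, Tweedie's formula, optimal transport.

## 1 Introduction

Sparse-view computed tomography (CT) lowers the radiation dose by measuring few projections. The image $u$ must then be recovered from

$$f=Ru+\xi, \tag{1.1}$$

where $R$ is an underdetermined projection matrix and $\xi$ is noise. Plug-and-play (PnP) methods supply the missing information through a pretrained Gaussian denoiser $D$. Their guarantees rest on assumptions about $D$, which fall into two categories.

The first category constrains the network. Ryu *et al.* [10] introduced real spectral normalization (RealSN), which bounds the Lipschitz constant of the residual $I-D$. Hurault *et al.* [4] showed that a gradient step denoiser $I-\nabla g$ is a proximal map when $\nabla g$ is a contraction. Reehorst and Schniter [9] pointed out that common denoisers are not gradient fields. Wei *et al.* [15] penalized the asymmetry of the Jacobian during training.

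The second category starts from the MMSE denoiser, which is a gradient field by Tweedie's formula [2]. Xu *et al.* [18] proved convergence of a PnP method with this denoiser. Pritchard and Parhi [8] described its implicit regularizer and obtained convergence rates.

DeepSPIM, proposed by Wei, Li, Shen and Zeng [16], combines the two categories. Its network is trained with the $L^2$ loss under RealSN, with $L=0.99$. In [16, Section 2.3], the authors argue that such a network approximates the MMSE denoiser, and on this ground adopt the gradient step assumption of [4].

However, the Lipschitz bound belongs to one map and the gradient structure to another. It is not clear that any nearby map has both properties. Therefore, we ask: *if a denoiser with an $L$-Lipschitz residual is close to the MMSE denoiser, must it be close to a gradient step denoiser, and with what Lipschitz constant?* Images have many pixels, so the answer should not depend on the dimension. We know of no earlier result of this kind. The contributions are as follows:

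- For every prior with finite second moment and $L\le1$, the constant $(1+\sqrt2)L$ suffices, with an explicit dimension-free error bound.
- The factor $1+\sqrt2$ is optimal, already for finite Gaussian mixtures of growing dimension.
- Consequently, the argument of [16] is valid in this approximate sense for $L\le\sqrt2-1$. For larger $L$ it can fail, even for the exact minimizer of the expected training loss.

Section 2 gives the construction and the main results, Section 3 presents the extremal examples, and Section 4 concludes. The proofs are in Appendix A.

## 2 Method

We first fix the denoising model. We then turn a Lipschitz residual into a gradient, recall the assumption of [16], and state the results.

### 2.1 Denoising model

Let $X\in\mathbb R^n$ have finite second moment. Let $Y=X+\sigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $X$, and let $p$ be the density of $Y$. We write $|\cdot|$ and $|\cdot|_F$ for the Euclidean and Frobenius norms. For random vectors, put

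$$\langle U,V\rangle=\frac1n\mathrm E[U\cdot V],\qquad \|U\|^2=\langle U,U\rangle .$$

Inside these brackets, a map is evaluated at $Y$ unless another argument is shown. The MMSE denoiser $D^*(y)=\mathrm E[X|Y=y]$ satisfies

$$\|D-X\|^2=\|D^*-X\|^2+\|D-D^*\|^2. \tag{2.1}$$

We compare the classes

$$\mathcal L_L=\{I-N:\ N\text{ is }L\text{-Lipschitz}\},\qquad \mathcal G_\kappa=\{I-\nabla g:\ \nabla g\text{ is }\kappa\text{-Lipschitz}\}.$$

Both are invariant under $D\mapsto D(\sigma\,\cdot)/\sigma$, so we take $\sigma=1$ in all lemmas, examples and proofs. With $\varphi=-\log p$, Tweedie's formula and its derivative give

$$S:=I-D^*=\nabla\varphi=\mathrm E[Z|Y=\cdot\,],\qquad \nabla^2\varphi=I-\mathrm{Cov}(X|Y=\cdot\,)\preceq I. \tag{2.2}$$

We call $S$ the score, and note that $\|S\|\le1$. Since $\varphi$ is bounded below and grows at most quadratically, $\varphi(Y)$ is integrable.

### 2.2 The proposed construction

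Let $N$ be $L$-Lipschitz with $\|N-S\|\le\varepsilon$, where $0<L,\varepsilon\le1$. The first step makes its Jacobian nearly symmetric. For a smooth map $M$, define

$$\omega(M)^2=\frac1n\mathrm E\Big|\tfrac12\big(\nabla M(Y)-\nabla M(Y)^{\mathrm T}\big)\Big|_F^2 .$$

**Lemma 2.1.** *Let $\tau=\varepsilon/L$ and $M(y)=\mathrm E\,N(y+\sqrt\tau Z')$, where $Z'\sim\mathcal N(0,I)$. Then $M$ is smooth and $L$-Lipschitz, $\|M-S\|\le2\sqrt\varepsilon$, and $\omega(M)\le\frac32\sqrt{L\varepsilon}$.*

This is only local information. Noisy images may concentrate on a set with gaps, and $M$ may have large circulation along loops that cross those gaps. To measure the circulation, call $(Y,Y')$ a *self-coupling* if both vectors have density $p$. The next lemma is the key estimate.

**Lemma 2.2.** *Let $M$ be smooth and $L$-Lipschitz, let $\eta>0$, and put $\lambda=L+\eta$. Then every self-coupling satisfies*

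$$\langle M(Y)+M(Y'),Y'-Y\rangle-\lambda\|Y'-Y\|^2\le\Gamma:=\frac{\|M-S\|^2}{\eta}+\frac{\omega(M)^2}{\eta^2}. \tag{2.3}$$

The proof treats the left side as a transport cost. Its mixed Hessian is nearly symmetric and has a positive definite symmetric part. This lets us adapt McCann's displacement convexity argument [6], using a Lipschitz parametrization of the optimal plan as in [7].

**Lemma 2.3.** *In the setting of Lemma 2.2, let $\kappa=\lambda+\sqrt{\lambda^2+L^2}$. There is a proper closed convex function $\psi$ such that $\kappa y-\mathrm{Prox}_\psi(2\kappa y)$ is a $\kappa$-Lipschitz gradient $\nabla g_0(y)$, and $\|\nabla g_0-M\|^2\le\kappa\Gamma$.*

Lemma 2.3 is a mean square version of the extension theorem of Wells [17] and Le Gruyer [5], and the form of $\kappa$ comes from Le Gruyer's formula. The three lemmas are proved in Appendices A.1–A.3. Algorithm 1 summarizes the construction.

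**Algorithm 1.** From a Lipschitz residual to a gradient.

1. Given $N,L,\varepsilon$, set $\delta=\varepsilon^{1/4}$, $\lambda=(1+\delta)L$ and $\kappa=\lambda+\sqrt{\lambda^2+L^2}$.
2. Smooth $N$ to obtain $M$ as in Lemma 2.1.
3. Take a convex optimal transport potential $\psi$ from the law of $\kappa Y-M(Y)$ to that of $\kappa Y+M(Y)$.
4. Return $\nabla g(y)=\big(\kappa y-\mathrm{Prox}_\psi(2\kappa y)\big)/(1+\delta)$.

### 2.3 Assumption on the denoiser

We recall the assumption of [16], leaving out the parametrization by a network.

**Assumption 2.1.** $D=I-\nabla g$, where $g\in C^2$ is bounded below and the Lipschitz constant of $\nabla g$ is less than $1$.

Let $\mathcal A$ be the set of these denoisers. Then $\mathcal A\subset\mathcal G_1$, and Appendix A.4 shows that $\mathcal A$ is dense in $\mathcal G_1$ for $\|\cdot\|$. RealSN guarantees only that $D\in\mathcal L_L$.

### 2.4 Theoretical results

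**Theorem 2.1.** *Let $X\in\mathbb R^n$ have finite second moment, and let $0<L,\varepsilon\le1$. If $D\in\mathcal L_L$ and $\|D-D^*\|\le\varepsilon\sigma$, then there is $\widetilde D\in\mathcal G_{(1+\sqrt2)L}$ such that*

$$\|\widetilde D-D^*\|\le9\varepsilon^{1/4}\sigma,\qquad\|\widetilde D-D\|\le10\varepsilon^{1/4}\sigma .$$

The proof is in Appendix A.4. It uses that $S$ is the score of the same measure that defines the distance. Being a gradient would not suffice. For example, take the uniform measure on the unit circle with a short arc removed. On its support, the $L$-Lipschitz field $L(-y_2,y_1)$ equals the gradient of a smooth function. As the arc shrinks, the field stays away from all gradients with any fixed Lipschitz constant, because these have zero circulation around the circle.

Theorem 2.2 shows that the factor cannot be improved.

**Theorem 2.2.** *Let $\sigma>0$, $0<L\le1$ and $0<\kappa<(1+\sqrt2)L$. There are priors on $\mathbb R^{n+1}$, each a finite mixture of possibly degenerate Gaussians, and denoisers $D_n\in\mathcal L_L$ such that*

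$$\lim_{n\to\infty}\|D_n-D_n^*\|=0,\qquad\liminf_{n\to\infty}\ \inf_{\widetilde D\in\mathcal G_\kappa}\|\widetilde D-D_n^*\|>0 ,$$

*where $D_n^*$ are the corresponding MMSE denoisers.*

The priors are constructed in Section 3, and the proof is completed in Appendix A.6.

**Corollary 2.1.** *Let $0<L<1$.*

- *If $L\le\sqrt2-1$, then $\mathrm{dist}(D,\mathcal A)\le10\varepsilon^{1/4}\sigma$ under the hypotheses of Theorem 2.1.*
- *If $L>\sqrt2-1$, there are priors of growing dimension for which the minimizers $D_n$ of $\|D-X\|^2$ over $\mathcal L_L$ satisfy $\|D_n-D_n^*\|\to0$ and $\liminf\mathrm{dist}(D_n,\mathcal A)>0$.*

The first part follows from Theorem 2.1 and the density of $\mathcal A$ in $\mathcal G_1$. For the second, apply Theorem 2.2 with $\kappa=1$. By (2.1), the minimizer is the projection of $D_n^*$ onto the closed convex set $\mathcal L_L$, so its distance from $D_n^*$ also tends to zero. By (2.1) again, Assumption 2.1 costs a fixed amount of mean square error per pixel for these priors, while the Lipschitz constraint alone costs asymptotically nothing.

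One may also keep the constant $L$ and give up some accuracy. Multiplying the residual of $\widetilde D$ in Theorem 2.1 by $\sqrt2-1$ gives $D'\in\mathcal G_L$ with

$$\|D'-D^*\|\le(2-\sqrt2)\|Y-D^*\|+4\varepsilon^{1/4}\sigma .$$

The noise power removed by $D^*$ is $\sigma^2-\|D^*-X\|^2=\|Y-D^*\|^2$. Thus $D'$ removes at least the fraction $4\sqrt2-5\approx0.657$ of it, up to an additive error $O(\varepsilon^{1/4}\sigma^2)$.

## 3 Examples

The priors consist of two parallel families of components, one clustered around codewords and one Gaussian. A Lipschitz field can follow the score on both families. A gradient must also match the values of its potential across the gap between them, and this forces a larger constant. All limits below are as $n\to\infty$.

### 3.1 Codes at capacity

Write $\Pi_K$ for the Euclidean projection onto a closed convex set $K$.

**Lemma 3.1.** *Fix $0<q<1$ and put $\vartheta=q/(1+q^2)$. There are finite sets $\mathcal C_n\subset\{c\in\mathbb R^n:|c|^2=n\}$ with the following properties. Let $C$ be uniform on $\mathcal C_n$ and independent of $Z$, let $W=qC+Z$, and let $K=\mathrm{conv}\,\mathcal C_n$.*

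*(a) With probability tending to one, $C$ maximizes $c\cdot W$ over $c\in K$.*

*(b) $W$ can be coupled with $\widetilde W\sim\mathcal N(0,(1+q^2)I)$ so that $\|W-\widetilde W\|\to0$.*

*(c) For fixed $\beta>0$ and $b>\beta\vartheta$, we have $\|\Pi_{\beta K}(b\widetilde W)-\beta\vartheta\widetilde W\|\to0$.*

The proof is in Appendix A.5. Part (b) rests on the known fact that good codes have nearly Gaussian outputs [11].

### 3.2 The priors

Fix $0<\ell<L$ and $r_*>r_0:=\ell^{-1/2}$. For $r\in[r_0,r_*]$, put $\beta_r=q/(\ell r)$, and let $b_r$ be the positive root of

$$(1+q^2)b^2-q(\beta_r+qr)b-r^2=0. \tag{3.1}$$

This root is smooth in $r$. Since (3.1) is equivalent to $(b-r)((1+q^2)b+r)=q\beta_rb$, we have

$$0<b_r-r<q\beta_r. \tag{3.2}$$

Define two families of random vectors, each with a target residual:

$$\begin{aligned}U_r&=\beta_rC+rW=(\beta_r+qr)C+rZ,&\qquad S^U_r&=Z/r,\\ V_r&=b_r\widetilde W,&S^V_r&=\widetilde W/\big((1+q^2)b_r\big).\end{aligned} \tag{3.3}$$

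Let $r_0<\dots<r_m=r_*$ be equally spaced, let $T>0$, and let $\zeta\sim\mathcal N(0,1)$ be independent of the other variables. Let $Y\in\mathbb R^{n+1}$ be the uniform mixture of the $2m+2$ vectors

$$\big(U_{r_j},\,Tr_j\sqrt n+\zeta\big),\qquad\big(V_{r_j},\,Tr_j\sqrt n+\zeta\big),\qquad j=0,\dots,m. \tag{3.4}$$

Given the index in (3.4), and also the codeword in the first family, $Y$ is Gaussian with covariance at least $I$. Hence $Y$ is an observation, with unit noise, of a finite Gaussian mixture $X$.

The score of each Gaussian component is the corresponding target in (3.3), with last coordinate $\zeta$. The score $S$ of the mixture is the conditional expectation of this vector given $Y$. The last coordinate of the target contributes $o(1)$ to $\|\cdot\|$. Normalizing by $n$ or by $n+1$ makes no difference in the limit.

### 3.3 The Lipschitz denoiser

For $u\in\mathbb R^n$, set

$$N_r(u)=r^{-2}u-(\ell+r^{-2})\,\Pi_{\beta_rK}(u).$$

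Almost everywhere, the Jacobian of a convex projection is symmetric with spectrum in $[0,1]$. Since $r^{-2}\le\ell$, the map $N_r$ is $\ell$-Lipschitz.

Note that $(\ell+r^{-2})\beta_r=(\beta_r+qr)/r^2$. On the event in Lemma 3.1(a), $\Pi_{\beta_rK}(U_r)=\beta_rC$, and hence $N_r(U_r)=S_r^U$. Off this event, the error is $O(\sqrt n)$. For $V_r$, we use Lemma 3.1(c), which applies because $b_r>r>\beta_r\vartheta$, together with (3.1). This gives

$$\|N_r(U_r)-S_r^U\|\to0,\qquad\|N_r(V_r)-S^V_r\|\to0. \tag{3.5}$$

Choose $B>\max_r\max(\|U_r\|,\|V_r\|)$, and let $\bar u$ be the projection of $u$ onto the ball of radius $B\sqrt n$. Since $\Pi_{\beta K}(u)=\beta\Pi_K(u/\beta)$, there is a constant $B'$, independent of $n$, $m$ and $T$, such that

$$|N_r(\bar u)-N_{r'}(\bar u)|\le B'\sqrt n\,|r-r'|.$$

Let $r(w)$ be the point of $[r_0,r_*]$ nearest to $w/(T\sqrt n)$, and define

$$N(u,w)=\big(N_{r(w)}(\bar u),\,0\big).$$

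This map is $\sqrt{\ell^2+(B'/T)^2}$-Lipschitz, so $D_n=I-N\in\mathcal L_L$ for large $T$.

On each vector in (3.4), $r(w)\to r_j$ in mean square and $\|\bar u-u\|\to0$. By (3.5), the distance from $N(Y)$ to the target tends to zero. Since $S(Y)$ is the orthogonal projection of the target onto the functions of $Y$, we conclude that

$$\|N-S\|\to0,\qquad\|S(Y)-\text{target}\|\to0. \tag{3.6}$$

## 4 Conclusion

For $L\le1$, closeness to the MMSE denoiser forces a denoiser with an $L$-Lipschitz residual to be close to a gradient step denoiser, uniformly in the dimension. In the worst case, the Lipschitz constant grows by exactly the factor $1+\sqrt2$. The reasoning behind Assumption 2.1 is therefore sound, in this sense, for $L\le\sqrt2-1\approx0.414$. It does not cover the value $L=0.99$ used in DeepSPIM.

The scope of these results is limited in three ways. The distances are measured on noisy images, so they do not control the denoiser along arbitrary PnP iterates. The results concern function classes and constructed priors, so they do not decide the case of a particular network trained on CT or natural images. Finally, we have optimized neither the exponent $1/4$ in Theorem 2.1 nor the size of the gap in Theorem 2.2.

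## Appendix A

We use two facts from optimal transport [14, Theorems 4.1 and 5.10]. Let two laws have finite second moments, and let $c$ be continuous with at most quadratic growth.

**(T1)** A coupling maximizing $\mathrm E\,c$ exists. Any points $(y_i,y_i')$, $i=1,\dots,k$, of its support satisfy $\sum_ic(y_i,y_i')\ge\sum_ic(y_i,y_{i+1}')$, with indices modulo $k$.

**(T2)** For $c(y,y')=y\cdot y'$, there is a proper closed convex $\psi$ such that the maximum equals the integral of $\psi$ under the first law plus that of its conjugate $\psi^*$ under the second.

### A.1 Proof of Lemma 2.1

*Proof.* Convolution makes $M$ smooth and preserves the Lipschitz bound. Moreover,

$$\|M-S\|\le L\sqrt\tau+\varepsilon\le2\sqrt\varepsilon .$$

Take $Z'$ independent of $(X,Z)$. Gaussian integration by parts gives

$$\sqrt\tau\,\nabla M(Y)=\mathrm E\big[N(Y+\sqrt\tau Z')Z'^{\mathrm T}\,\big|\,X,Z\big].$$

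The vector $\widehat Y=X+(Z+\sqrt\tau Z')/\sqrt{1+\tau}$ has density $p$. Hence $Q=N(Y+\sqrt\tau Z')-S(\widehat Y)$ satisfies

$$\|Q\|\le L(\sqrt{1+\tau}-1)+\varepsilon\le\tfrac32\varepsilon .$$

For fixed $(X,Z)$, the field $S(\widehat Y)$ is a gradient in $Z'$. Each $S_i(\widehat Y)Z'_j-S_j(\widehat Y)Z'_i$ is therefore an angular derivative, and has conditional mean zero by rotation invariance. Thus $\sqrt\tau\,\nabla M(Y)$ and $\mathrm E[QZ'^{\mathrm T}|X,Z]$ have the same skew part. Bessel's inequality, applied to each row, gives

$$\big|\mathrm E[QZ'^{\mathrm T}|X,Z]\big|_F^2\le\mathrm E\big[|Q|^2\,\big|\,X,Z\big].$$

Hence $\omega(M)\le\|Q\|/\sqrt\tau\le\frac32\sqrt{L\varepsilon}$. □

### A.2 Proof of Lemma 2.2

*Proof.* By (T1), it suffices to treat a self-coupling $(Y,Y')$ that maximizes the left side of (2.3). Up to terms depending on a single variable, the cost is

$$c(y,y')=2\lambda\,y\cdot y'+M(y)\cdot y'-M(y')\cdot y .$$

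Its mixed Hessian is

$$J=2\lambda I+\nabla M(y)^{\mathrm T}-\nabla M(y').$$

The symmetric and skew parts of $J$ satisfy

$$J_s\succeq2\eta I,\qquad\frac1n\mathrm E|J_a(Y,Y')|_F^2\le4\omega(M)^2. \tag{A.1}$$

*Step 1: Parametrization of the support.* Take two points of the support, and put $d=y_1-y_2$ and $d'=y_1'-y_2'$. By (T1) with $k=2$ and the Lipschitz bound,

$$d\cdot d'\ge-\frac L\lambda|d||d'| .$$

Fix $0<t<1$. It follows that

$$|td+(1-t)d'|^2\ge\Big(1-\frac L\lambda\Big)\big(t^2|d|^2+(1-t)^2|d'|^2\big).$$

So $(y,y')\mapsto z=ty+(1-t)y'$ is a bi-Lipschitz map from the support onto a closed set $\Sigma$. Write its inverse as $(P(z),P'(z))$, and extend $P$ and $P'$ to Lipschitz maps on $\mathbb R^n$.

Let $Y_t=tY+(1-t)Y'$. For compact $E\subset\Sigma$, the area formula gives

$$\Pr(Y_t\in E)\le\int_{P(E)}p\le\int_Ep(P(z))\,|\det\nabla P(z)|\,dz,$$

and the same holds for $P'$. Hence $Y_t$ has a density $\rho$. Writing $y=P(z)$, $y'=P'(z)$, $A=\nabla P(z)$ and $A'=\nabla P'(z)$, we have almost everywhere on $\Sigma$

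$$\rho(z)\le p(y)|\det A|,\qquad\rho(z)\le p(y')|\det A'|. \tag{A.2}$$

*Step 2: A determinant inequality.* For $\rho$-almost every $z$, the point $z$ is a density point of $\Sigma$, both maps are differentiable at $z$, and (A.2) holds with $\rho(z)>0$. At such a point, $A$ and $A'$ are invertible, and $tA+(1-t)A'=I$.

Given vectors $w_1,\dots,w_k$, choose points $z+sw_i+o(s)$ of $\Sigma$ as $s\to0$. Apply (T1) to their images and expand $c$ to second order. The terms in a single variable cancel, leaving

$$\sum_iw_i^{\mathrm T}A^{\mathrm T}JA'(w_i-w_{i+1})\ge0 .$$

A cyclically monotone linear map is symmetric and positive semidefinite. So $A^{\mathrm T}JA'$ has these properties, and the congruent invertible matrix $H=JA'A^{-1}$ is symmetric positive definite.

For symmetric $G\succ0$ and skew $\Omega$, the eigenvalues of $G^{-1/2}\Omega G^{-1/2}$ are purely imaginary. Therefore

$$0\le\log\frac{\det(G+\Omega)}{\det G}\le\frac12\big|G^{-1/2}\Omega G^{-1/2}\big|_F^2. \tag{A.3}$$

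Since $JA^{-1}=tJ+(1-t)H$, the lower bound in (A.3) and the concavity of $\log\det$ give

$$\frac{\det J}{\det A}\ge\det\big(tJ_s+(1-t)H\big)\ge(\det J_s)^t\Big(\frac{\det J\,\det A'}{\det A}\Big)^{1-t}.$$

In particular, $\det A$ and $\det A'$ are positive. Rearranging, and using (A.1) and the upper bound in (A.3), we obtain

$$t\log\det A+(1-t)\log\det A'\le t\log\frac{\det J}{\det J_s}\le\frac{t|J_a|_F^2}{8\eta^2}. \tag{A.4}$$

*Step 3: Comparison with the score.* By (A.2) and (A.4), almost surely

$$\log\frac{p(Y_t)}{\rho(Y_t)}\ge t\varphi(Y)+(1-t)\varphi(Y')-\varphi(Y_t)-\frac{t|J_a|_F^2}{8\eta^2}.$$

The right side is integrable, and $\mathrm E[p(Y_t)/\rho(Y_t)]\le1$. By Jensen's inequality, the right side has nonpositive mean. Now $\mathrm E\varphi(Y)=\mathrm E\varphi(Y')$, and with $\Delta=Y'-Y$, (2.2) gives

$$\varphi(Y_t)\le\varphi(Y')-t\,S(Y')\cdot\Delta+\frac{t^2}2|\Delta|^2 .$$

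Taking expectations, dividing by $nt$, using (A.1) and letting $t\to0$ yields

$$\langle S(Y'),\Delta\rangle\le\frac{\omega(M)^2}{2\eta^2}.$$

Finally, the left side of (2.3) equals

$$-\langle M(Y')-M(Y),\Delta\rangle+2\langle M(Y'),\Delta\rangle-\lambda\|\Delta\|^2 .$$

This is at most

$$-\eta\|\Delta\|^2+2\|M-S\|\,\|\Delta\|+\frac{\omega(M)^2}{\eta^2}\le\Gamma .\qquad\square$$

### A.3 Proof of Lemma 2.3

*Proof.* Put $Y_\pm=\kappa Y\pm M(Y)$. The maps $\kappa I\pm M$ are homeomorphisms, since $\kappa>L$. So every coupling of the laws of $Y_-$ and $Y_+$ has the form $(Y'_-,Y_+)$ for a self-coupling $(Y,Y')$.

Write $\Delta=Y'-Y$ and $M'=M(Y')$. The equality of the marginals gives

$$\langle Y_-'-Y_-,Y_+\rangle=\kappa\langle M+M',\Delta\rangle-\frac{\kappa^2}2\|\Delta\|^2+\frac12\|M'-M\|^2\le\kappa\Gamma .$$

The inequality follows from $\kappa^2-L^2=2\kappa\lambda$ and (2.3). By (T2), there is $\psi$ with

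$$\frac1n\mathrm E\big[\psi(Y_-)+\psi^*(Y_+)-Y_-\cdot Y_+\big]\le\kappa\Gamma .$$

We now use the Fenchel–Young inequality with remainder of Carlier [1]. Let $x=\mathrm{Prox}_\psi(Y_-+Y_+)$, so that $Y_-+Y_+-x\in\partial\psi(x)$. Then

$$\psi(Y_-)\ge\psi(x)+(Y_-+Y_+-x)\cdot(Y_--x),\qquad\psi^*(Y_+)\ge x\cdot Y_+-\psi(x).$$

Adding these inequalities gives

$$\psi(Y_-)+\psi^*(Y_+)-Y_-\cdot Y_+\ge|Y_--x|^2 .$$

Since $Y_-+Y_+=2\kappa Y$, we have $Y_--x=\nabla g_0(Y)-M(Y)$, which proves the estimate. The field $\nabla g_0(y)=\frac12(I-2\,\mathrm{Prox}_\psi)(2\kappa y)$ is a $\kappa$-Lipschitz gradient, because $\mathrm{Prox}_\psi$ is a gradient and $I-2\,\mathrm{Prox}_\psi$ is nonexpansive. □

### A.4 Proof of Theorem 2.1 and density of $\mathcal A$

*Proof.* Apply Algorithm 1 to $N=I-D$, so that $\eta=L\delta$ and $\varepsilon=\delta^4$. Since $\delta\le1$, we have $\kappa\le(2+\sqrt5)L<4.25L$. Lemmas 2.1–2.3 give

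$$\|\nabla g_0-M\|^2\le4.25\Big(\frac{4\varepsilon}\delta+\frac{9\varepsilon}{4\delta^2}\Big)\le27\delta^2 .$$

Hence $\|\nabla g_0-S\|\le5.2\delta+2\delta^2\le7.2\delta$.

Also $\kappa\le(1+\sqrt2)(1+\delta)L$. So $\nabla g=\nabla g_0/(1+\delta)$ is $(1+\sqrt2)L$-Lipschitz, and

$$\|\nabla g-S\|\le7.2\delta+\delta\|S\|\le9\delta .$$

Thus $\widetilde D=I-\nabla g$ satisfies the first bound. The second follows from the triangle inequality and $\varepsilon\le\delta$.

For the density statement, let $\nabla g$ be $1$-Lipschitz. By mollification, we may assume that $g$ is smooth. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$g_k(y)=\chi\big(k^{-1}\log(1+|y|^2)\big)\,g(y).$$

Since $g$ grows at most quadratically and $\nabla g$ at most linearly, $\nabla g_k$ is $(1+O(1/k))$-Lipschitz. By dominated convergence, $\|\nabla g_k-\nabla g\|\to0$. Each $g_k$ has compact support and is therefore bounded below. Multiplying $g_k$ by suitable constants tending to $1$ gives the required elements of $\mathcal A$. □

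### A.5 Proof of Lemma 3.1

*Proof.* Shannon's theorem [12] gives spherical codes of every rate below $\frac12\log(1+q^2)$ whose maximum likelihood error probability tends to zero. By a diagonal choice, we may assume that $n^{-1}\log|\mathcal C_n|$ tends to this capacity. For codewords of equal norm, maximum likelihood means maximum correlation. This proves (a).

By Fano's inequality, the mutual information satisfies

$$d_n:=\frac12\log(1+q^2)-\frac1n\mathrm I(C;W)\to0 .$$

The relative entropy of the law of $W$ with respect to $\mathcal N(0,(1+q^2)I)$ is $nd_n$. Talagrand's inequality [13] gives a coupling with $\|W-\widetilde W\|^2\le2(1+q^2)d_n$. This proves (b).

For (c), put $W_a=aC+Z$. The I-MMSE formula [3] states that

$$\frac1n\mathrm I(C;W)=\int_0^qa\,\big\|C-\mathrm E[C|W_a]\big\|^2\,da .$$

The linear estimator $aW_a/(1+a^2)$ of $C$ has squared error $1/(1+a^2)$. By orthogonality,

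$$\int_0^qa\,\Big\|\mathrm E[C|W_a]-\frac{aW_a}{1+a^2}\Big\|^2da=d_n\to0 .$$

We can thus choose $a_n\to q$ along which the integrand tends to zero. The vectors $k_n=\mathrm E[C|W_{a_n}]$ lie in $K$ and satisfy $\|k_n-\vartheta W\|\to0$.

Let $x=\Pi_{\beta K}(bW)$. Comparison with $\beta k_n$ gives

$$\|bW-x\|^2\le(b-\beta\vartheta)^2\|W\|^2+o(1).$$

By (a), and the Cauchy–Schwarz inequality on the exceptional event,

$$\langle W,x\rangle\le\beta\langle W,C\rangle+o(1)=\beta q+o(1)=\langle W,\beta\vartheta W\rangle+o(1).$$

On the other hand,

$$\|bW-x\|^2=(b-\beta\vartheta)^2\|W\|^2+2(b-\beta\vartheta)\langle W,\beta\vartheta W-x\rangle+\|\beta\vartheta W-x\|^2 .$$

Hence $\|x-\beta\vartheta W\|\to0$. Projections are nonexpansive, so (b) lets us replace $W$ by $\widetilde W$. □

### A.6 Proof of Theorem 2.2

*Proof.* Choose $\ell<L$ with $\kappa<(1+\sqrt2)\ell$, so that

$$\gamma:=\frac{\ell^2+2\kappa\ell-\kappa^2}{4\kappa}>0 .$$

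We use the priors of Section 3. The parameters $q,r_*,T,m$ will be fixed in this order, independently of $n$. The first assertion is (3.6).

Suppose that the second assertion fails. Then, along a subsequence, there are $\kappa$-Lipschitz gradients with $\|\nabla g_n-S\|\to0$. Each vector in (3.4) has the fixed weight $1/(2m+2)$. By (3.6), on each of these vectors the distance from $\nabla g_n$ to the target $(S^U_{r_j},0)$ or $(S^V_{r_j},0)$ tends to zero.

Realize all the vectors (3.4) with the same $C,Z,\widetilde W,\zeta$. Let $u_j$ and $v_j$ be the expectations of $g_n/n$ on the $j$-th vectors of the two families.

*Step 1: Along the families.* Consecutive vectors of either family are at distance $O(1/m)$. Here the constant depends on $\ell,q,r_*,T$, but not on $n$. Taylor's formula and (3.3) give

$$u_{j+1}-u_j=\frac{r_{j+1}-r_j}{r_j}+O(m^{-2})+o(1),$$

$$v_{j+1}-v_j=\frac{b_{r_{j+1}}-b_{r_j}}{b_{r_j}}+O(m^{-2})+o(1).$$

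Summing over $j$, we get

$$u_m-u_0=\log\frac{r_*}{r_0}+O(1/m)+o(1),\qquad v_m-v_0=\log\frac{b_{r_*}}{b_{r_0}}+O(1/m)+o(1).$$

*Step 2: Across the families at $r_*$.* By Lemma 3.1(b) and (3.2), $\|V_r-U_r\|\le3\beta_r+o(1)$. Since $\|S^U_r\|=1/r$, Taylor's formula gives

$$v_m-u_m=O(r_*^{-2})+o(1).$$

Also $\log(b_{r_*}/r_*)=O(r_*^{-2})$. In both estimates, the constants depend only on $\ell$ and $\kappa$.

From now on, write $r=r_0$, $b=b_{r_0}$ and $\beta=\beta_{r_0}$. Combining Steps 1 and 2,

$$v_0-u_0=\log\frac br+O(r_*^{-2})+O(1/m)+o(1). \tag{A.5}$$

*Step 3: Across the families at $r_0$.* The function $\frac\kappa2|y|^2-g_n(y)$ is convex and has a $2\kappa$-Lipschitz gradient. The standard lower bound on its Bregman divergence reads

$$g_n(y')-g_n(y)-\nabla g_n(y)\cdot d\le\frac\kappa2|d|^2-\frac1{4\kappa}\big|\nabla g_n(y')-\nabla g_n(y)-\kappa d\big|^2, \tag{A.6}$$

where $d=y'-y$. We take $y$ and $y'$ to be the two vectors (3.4) with $j=0$. Their last coordinates agree. Up to errors that vanish in $\|\cdot\|$, we have

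$$V_r-U_r=-\beta C+(b-r)W,$$

$$S^V_r-S^U_r=\ell\beta C+\Big(\frac1{(1+q^2)b}-\frac1r\Big)W .$$

By (3.2) and $q/r=\ell\beta$, both coefficients of $W$ are at most $2q\beta$ in absolute value.

Take expectations in (A.6) and divide by $n$. The right side becomes

$$\beta^2\Big(\frac\kappa2-\frac{(\ell+\kappa)^2}{4\kappa}+O(q)\Big)+o(1)=\beta^2\big(-\gamma+O(q)\big)+o(1).$$

By (A.5), the left side becomes

$$\log\frac br-\frac{b-r}r+O(r_*^{-2})+O(1/m)+o(1).$$

By (3.2), its first two terms sum to $O(q^2\beta^2)$. Letting $n\to\infty$, we arrive at

$$\beta^2\big(\gamma-O(q)\big)\le O(r_*^{-2})+O(1/m), \tag{A.7}$$

where the constant in $O(q)$ depends only on $\ell$ and $\kappa$.

First choose $q$ so small that the left side of (A.7) exceeds $\gamma\beta^2/2$. Next choose $r_*$ so large that the first term on the right is below $\gamma\beta^2/4$. Then choose $T$ as in Section 3.3. Finally choose $m$ so large that the last term is below $\gamma\beta^2/4$. With these parameters, (A.7) is false. This contradiction completes the proof. □
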